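\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}
\newcommand{\T}{\mathcal T}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fully efficient generalized raking and optimal two-phase designs in semiparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized raking (GR) is efficient for two-phase data when the ideal-data model is nonparametric. In a restricted model it generally is not, and efficient estimators have had to be constructed case by case. We treat general semiparametric models. We show that GR with a modified influence function attains the semiparametric efficiency bound under any known design with sampling probabilities bounded away from zero. The phase 1 variables may have any dimension, and no smoothness in them is required. A two-wave version attains the smallest asymptotic variance available to any adaptive design and regular estimator with the same budget. The inputs are a complete-data estimator and complete-data goodness-of-fit statistics; apart from rate and moment conditions, such statistics are also necessary for efficient estimation of all means. We further determine how much current practice can lose. With minimum sampling probability $\epsilon$, the worst-case efficiency of standard GR is exactly $4\epsilon/(1+\epsilon)^2$. With Neyman allocation and sampling fraction $\rho$, its worst-case efficiency against all designs and estimators is exactly $4\rho/(1+\sqrt\rho)^2$. We apply the results to marginal estimands under a generalized linear model and to Cox regression with covariate-dependent censoring.
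\end{abstract}

\section{Introduction}

A two-phase study records inexpensive variables on a cohort and expensive or validated variables on a subsample. Generalized raking (GR; Deville and S\"arndal, 1992) analyzes such a study by calibrating inverse probability weights to cohort totals. The standard raking variable is the conditional mean of the ideal-data efficient influence function (EIF) given the phase 1 data (Breslow et al., 2009; Lumley et al., 2011). In a nonparametric model this choice is efficient, as are the targeted estimators of Qiu et al.\ (2026). Williamson et al.\ (2026) apply the same recipe to marginal estimands under a parametric outcome regression, and take the resulting influence function to be the observed-data EIF.

In a restricted model that identification can fail, because the best ideal-data influence function depends on the design. Robins et al.\ (1994) characterized it by an operator equation and gave locally efficient estimators for regression models. Estimators that are efficient throughout a model have been obtained for particular models, typically with discrete phase 1 variables (Scott and Wild, 1997; Breslow et al., 2003) or with smoothness conditions on the covariate distribution (Zeng and Lin, 2014; Tao et al., 2017). For Cox regression with unrestricted covariate-dependent censoring, Nan et al.\ (2004) computed the bound and Nan (2004) attained it for discrete covariates. Recent general-purpose methods, such as raking with stabilized weights (Chen et al., 2026) and rectification of an arbitrary asymptotically linear estimator (Zou et al., 2026), improve precision but do not in general reach the bound.

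The literature on design is divided in the same way. Neyman allocation is optimal for standard GR (Chen and Lumley, 2022), and sampling rules can be learned over several waves (Kluger and Bates, 2026). For efficient estimators, Tao et al.\ (2020) derived optimal designs when the effect of the expensive covariate is small. Chiba and Morikawa (2026) characterized, in general models, the best inclusion probabilities subject to a positive lower bound; these depend on the unknown distribution. Without the lower bound, the best design may never sample some subjects, which appears to rule out weighting.

We show that GR can match the best design and estimator in a general model. Our procedure adds estimated goodness-of-fit terms to the influence function and then rakes on stratum indicators. It attains the efficiency bound for a given design (Theorem~\ref{thm:fixed}). When it also chooses the design, it attains a lower bound that we prove for all adaptive designs (Theorem~\ref{thm:design}). We also find the exact worst-case efficiency of standard GR, both for a given design (Theorem~\ref{thm:gap}) and under Neyman allocation (Theorem~\ref{thm:neyman}).

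Several ingredients are borrowed. Approaching an efficiency bound with a growing set of moment conditions goes back to Chamberlain (1987) and Newey (1993), our use of sample splitting follows Klaassen (1987), and Chen and Santos (2018) relate specification tests to the complement of the tangent space. The constant $4\epsilon/(1+\epsilon)^2$ is Kantorovich's, familiar from least squares (Bloomfield and Watson, 1975). Its refinement in Theorem~\ref{thm:gap} uses Chebyshev acceleration and an adversary argument in the style of Nemirovsky (1992). Our design results build on the duality of Elfving (1952) and are related to the bounds of Armstrong (2022) for adaptive treatment assignment.

Section~\ref{sec:main} contains the procedure and the theorems. Section~\ref{sec:examples} applies them to two regression models, and Section~\ref{sec:conclusions} discusses their limits. All proofs are in the Supplementary Material.

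\section{Influence function-based generalized raking in restricted models}\label{sec:main}

\subsection{Data structure and notation}

The ideal data $D_1,\dots,D_n$ are independent copies of a random vector $D$ with law $P$ in a model $\mathcal M$. A subvector $V$ of $D$, which includes any auxiliary or error-prone variables, is observed on everyone. A \emph{design} is a known function $\pi(v)\in[0,1]$. Given the ideal data, the phase 2 indicators $R_i$ are independent Bernoulli variables with means $\pi(V_i)$, and we observe $O_i=(V_i,R_i,R_iD_i)$. Some results use the following assumption:
\begin{itemize}
\item[(A1)] \textit{(positivity of the design)} $\pi(v)\ge\epsilon$ for all $v$ and a known $\epsilon\in(0,1)$.
\end{itemize}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, $L^2_0(P)$ for its mean-zero subspace, and $\|\cdot\|_4$ for the $L^4(P)$ norm. For a function $f$ of $D$, we set $Pf=E\{f(D)\}$ and $\bar f=E\{f(D)\mid V\}$. The average over $m$ complete records is $\Pm f$.

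\subsection{Target estimands and efficiency bounds}

We use the framework of van der Vaart (1998, Chapter 25). Through each $P$ passes a family of paths $t\mapsto P_t$ in $\mathcal M$, differentiable in quadratic mean at $t=0$. Their scores form a linear space whose closure $\T$ is the tangent space. Let $\Pi$ be the orthogonal projection onto $\T$, and let $\T^\perp$ be the complement of $\T$ in $L^2_0(P)$. The real-valued estimand $\theta$ satisfies $\theta(P_t)=\theta(P)+t\ip{\phi}{h}+o(t)$ along a path with score $h$, where $\phi\in\T$, $\phi\neq0$, is the ideal-data EIF. The elements of $\phi+\T^\perp$ are called \emph{gradients}.

A path with score $h$ has observed-data score $\bar h+R(h-\bar h)$. Its variance is $\ip{h}{J_\pi h}$, where
\[
J_\pi h:=\bar h+\pi(h-\bar h).
\]
The semiparametric efficiency bound under design $\pi$ is therefore
\begin{equation}\label{eq:bound}
B(\pi):=\sup_{h\in\T}\{2\ip{\phi}{h}-\ip{h}{J_\pi h}\}.
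\end{equation}
Under (A1), $J=J_\pi$ is self-adjoint on $L^2_0(P)$ with spectrum in $[\epsilon,1]$. The same holds for the operator $H:=\Pi J$ on $\T$.

A GR estimator built on a gradient $\psi$, with optimal raking variable $\bar\psi$, has influence function and asymptotic variance
\[
\psi_{obs}:=\bar\psi+\frac{R}{\pi}(\psi-\bar\psi),\qquad
\sigma^2(\psi,\pi):=E\Big\{\bar\psi^2+\frac{\var(\psi\mid V)}{\pi}\Big\}=\ip{\psi}{J^{-1}\psi}.
\]
We call the choice $\psi=\phi$ \emph{standard GR}. The following lemma is due to Robins et al.\ (1994).

\begin{lemma}\label{lem:rrz}
Under (A1), $\psi^*:=JH^{-1}\phi$ is a gradient, $B(\pi)=\ip{\phi}{H^{-1}\phi}$, and every gradient $\psi$ satisfies $\sigma^2(\psi,\pi)=B(\pi)+\sigma^2(\psi-\psi^*,\pi)$. The observed-data EIF is $\psi^*_{obs}$.
\end{lemma}

\subsection{Standard and iterated generalized raking}\label{sec:gap}

Standard GR can be inefficient for an average treatment effect (ATE) with a missing confounder. Suppose that $E(Y\mid X,Z,W)$ is linear, so that the ATE is the coefficient of the binary exposure $X$, and let $V=(X,Z,Y)$. Take $X$ and $Z$ to be Bernoulli$(1/2)$, and $W$ and the regression error $e$ to be standard normal, all independent. Let $\pi=\epsilon$ if $Z=0$ and $\pi=1$ if $Z=1$. Then $\phi=2(2X-1)e$, and $w(Z)\phi$ is a gradient whenever $Ew(Z)=1$. If $\beta_W$ is the coefficient of $W$, then
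\[
\sigma^2\{w(Z)\phi,\pi\}=2\{\kappa w(0)^2+w(1)^2\},\qquad \kappa=1+\Big(\frac1\epsilon-1\Big)\frac{\beta_W^2}{1+\beta_W^2}.
\]
This equals $2(\kappa+1)$ for $w=1$ and $8\kappa/(\kappa+1)$ for the best $w$. The efficiency of standard GR is thus at most $4\kappa/(1+\kappa)^2$, which tends to $4\epsilon/(1+\epsilon)^2$ as $|\beta_W|$ grows.

Our first theorem shows that no model or estimand is worse than this, and describes how quickly the loss can be removed. Set $h_0=\phi$ and $h_{j+1}=\Pi Jh_j$. Each such \emph{cycle} takes one conditional expectation given $V$ and one ideal-data projection, and produces an element $Jh_j-h_{j+1}$ of $\T^\perp$.

To state optimality, we allow any use of $k$ projections. A \emph{$k$-cycle rule} is a deterministic rule that knows $P$, $\pi$ and $\phi$. It chooses $f_1,\dots,f_k\in L^2_0(P)$ in turn, receiving $\Pi f_j$ after each choice. It must then return a gradient, whatever the closed subspace $\T\ni\phi$ may be.

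\begin{theorem}\label{thm:gap}
For $k\ge0$, let $\eff_k(\epsilon):=\tanh^2\{2(k+1)\artanh\sqrt\epsilon\}$, so that $\eff_0(\epsilon)=4\epsilon/(1+\epsilon)^2$.
\begin{itemize}
\item[(a)] There are constants $b_j$, depending only on $k$ and $\epsilon$, such that for every model, estimand and design satisfying (A1), the gradient $\psi=\phi+\sum_{j=0}^{k-1}b_j(Jh_j-h_{j+1})$ has
\[
B(\pi)/\sigma^2(\psi,\pi)\ge\eff_k(\epsilon).
\]
\item[(b)] Let $D=(V,W)$ be uniform on the unit square and let $\pi\equiv\epsilon$. There is a $\phi$ such that, for every $k$-cycle rule, some tangent space makes the returned gradient satisfy $B(\pi)/\sigma^2(\psi,\pi)\le\eff_k(\epsilon)$.
\end{itemize}
\end{theorem}

Table~\ref{tab:eff} gives some values. The row $\epsilon=0.32$ corresponds to the smallest sampling probability in the HIV cohort analysis of Williamson et al.\ (2026).

\begin{table}[ht]
\centering
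\caption{Worst-case efficiency $\eff_k(\epsilon)$ after $k$ cycles. Standard GR is $k=0$.}\label{tab:eff}
\begin{tabular}{lrrrr}
\toprule
$\epsilon$ & $k=0$ & $k=1$ & $k=2$ & $k=3$\\
\midrule
0.50 & 0.889 & 0.997 & $>0.999$ & $>0.999$\\
0.32 & 0.735 & 0.977 & 0.998 & $>0.999$\\
0.10 & 0.331 & 0.747 & 0.924 & 0.979\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Fully efficient generalized raking}

Theorem~\ref{thm:gap} concerns influence functions, which depend on $P$. We now construct an estimator. Its inputs are statistics $S_{k,m}$, $k=0,1,\dots$, computed from $m$ independent \emph{complete} records. The statistic $S_{0,m}$ estimates $\theta_0:=\theta(P)$ and need not be efficient. The others are goodness-of-fit statistics, such as averages of residuals, and estimate $\theta_k:=0$. We also need estimates $\hat u_{k,m}$ of their influence functions $u_k\in L^2_0(P)$. We assume that the following hold at every $P\in\mathcal M$:
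\begin{itemize}
\item[(B1)] \textit{(the statistics check the whole model)} $u_0$ is a gradient, and $u_1,u_2,\dots$ span a dense subspace of $\T^\perp$;
\item[(B2)] \textit{(moments)} $\sup_k\|u_k\|_4<\infty$;
\item[(B3)] \textit{(complete-data asymptotic linearity)} for a sequence $a_m\downarrow0$ that does not depend on $P$,
\[
\max_{0\le k\le1/a_m}\big\{\sqrt m\,|S_{k,m}-\theta_k-\Pm u_k|+\|\hat u_{k,m}-u_k\|_4\big\}=O_P(a_m).
\]
\end{itemize}
The sequence $a_m$ may decrease arbitrarily slowly. None of these assumptions involves the design, the choice of $V$, or the conditional law of $D$ given $V$.

Choose integers $K=K_n\to\infty$ with $K\le\log n$ and $K^3a_{\lfloor\sqrt n\rfloor}\to0$. Let $\mathcal G_1,\mathcal G_2,\dots$ be nested partitions of the range of $V$ that together generate its Borel sets, where $\mathcal G_K$ has at most $K$ cells. We call these cells strata. Algorithm~\ref{alg:egr} covers two cases: the design is \emph{given}, or it is \emph{to be chosen} subject to measuring at most $\rho n$ subjects, where $0<\rho<1$. The minimization in step 3 is a convex program in both cases.

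\begin{algorithm}[ht]
\caption{Fully efficient generalized raking}\label{alg:egr}
\begin{algorithmic}[1]
\State set aside the first $\lfloor n/K\rfloor$ subjects as a pilot. If the design is to be chosen, measure all of them. If it is given, retain each measured pilot subject independently with probability $\epsilon/\pi(V_i)$. Split the resulting complete records into two halves of size $m$;
\State for $0\le k\le K$, compute $\hat u_k$ from the first half and $S_k$ from the second. With $\Pm$ denoting the average over the second half, $c_0=1$ and $c\in[-K,K]^K$, set
\[
\hat u_c=\sum_{k=0}^Kc_k\hat u_k,\qquad f_c=\hat u_c-\Pm\hat u_c+\sum_{k=0}^Kc_kS_k;
\]
\State let $\tilde u_c(V)$ be the second-half mean of $\hat u_c$ in the stratum of $V$, and minimize
\[
\hat\sigma^2(c,\pi)=\Pm\big\{\tilde u_c^2+(\hat u_c-\tilde u_c)^2/\pi\big\}
\]
over $c$. If the design is to be chosen, also minimize over designs that are constant on strata, with $1/K\le\pi\le1$ and $\Pm\pi\le\rho-2/K$. Call the minimizer $(\hat c,\hat\pi)$ and the minimum $\hat\sigma_n^2$;
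\State if the design is to be chosen, sample the remaining $N$ subjects under $\hat\pi$, stopping if the budget is exhausted;
\State among these $N$ subjects, rake on the stratum indicators: in stratum $g$, set $w_i=N_g/\{\hat N_g\hat\pi(V_i)\}$, where $N_g$ is the stratum size and $\hat N_g=\sum_{i\in g}R_i/\hat\pi(V_i)$;
\State return $\theta_n=N^{-1}\sum_{i:R_i=1}w_if_{\hat c}(D_i)$, summing over these subjects, with standard error $\hat\sigma_n/\sqrt n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
Suppose that the design is given and that (A1) and (B1)--(B3) hold. Then at every $P\in\mathcal M$,
\[
\theta_n-\theta(P)=\frac1n\sum_{i=1}^n\psi^*_{obs}(O_i)+o_P(n^{-1/2})\qquad\text{and}\qquad\hat\sigma_n^2\to_PB(\pi).
\]
Thus $\theta_n$ is semiparametric efficient throughout $\mathcal M$, and its Wald intervals are asymptotically valid.
\end{theorem}

Apart from the moment and rate requirements, goodness-of-fit statistics of this kind must exist if a general result of this type is to hold.

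\begin{proposition}\label{prop:converse}
Let (A1) hold, and let $f_1,f_2,\dots$ be bounded functions whose span is dense in $L^2(P)$ for all $P\in\mathcal M$. Suppose that each mean $Pf_k$ has a two-phase estimator that is asymptotically linear, with the observed-data EIF, at every $P\in\mathcal M$. Then there are complete-data statistics such that, at every $P\in\mathcal M$, $S_{k,m}=\Pm u_k+o_P(m^{-1/2})$ for $k\ge1$ and the $u_k$ span a dense subspace of $\T^\perp$.
\end{proposition}

\subsection{Optimal two-phase designs}

An \emph{adaptive design with budget $\rho$} first sees $V_1,\dots,V_n$ and then measures at most $\rho n$ subjects, one at a time. Each decision may use all data seen so far and independent randomization. This includes stratified sampling without replacement, extreme-tail sampling, matching and multiwave designs. Define
\[
B^*(\rho):=\inf\{B(\pi):0\le\pi\le1,\ E\pi(V)\le\rho\},
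\]
where zero sampling probabilities are allowed. An estimator $\tilde\theta_n$ is \emph{regular} at $P$ if the limit law of $\sqrt n\{\tilde\theta_n-\theta(P_{s/\sqrt n})\}$ under $P_{s/\sqrt n}$ exists and is the same for every path and every $s$.

\begin{theorem}\label{thm:design}
Let $P\in\mathcal M$.
\begin{itemize}
\item[(a)] For every sequence of adaptive designs with budget $\rho$ and every sequence of estimators $\tilde\theta_n$,
\[
\sup_{\text{paths}}\ \lim_{b\to\infty}\ \liminf_{n\to\infty}\ \sup_{|s|\le b}\ nE_{P_{s/\sqrt n}}\{\tilde\theta_n-\theta(P_{s/\sqrt n})\}^2\ge B^*(\rho).
\]
If $\tilde\theta_n$ is regular, its limit law has second moment at least $B^*(\rho)$.
\item[(b)] If (B1)--(B3) hold and Algorithm~\ref{alg:egr} chooses the design, then $\theta_n$ is regular with limit law $N\{0,B^*(\rho)\}$, and $\hat\sigma_n^2\to_PB^*(\rho)$.
\end{itemize}
\end{theorem}

Two waves, stratified sampling and positive raking weights therefore suffice, even when the best design excludes part of the cohort. Small sampling probabilities do little harm where the gradient is nearly a function of $V$, and step 3 searches over gradients and designs jointly.

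Current practice fixes the gradient at $\phi$ and optimizes only the design, which gives Neyman allocation. Its variance is $B_{Ney}(\rho):=\inf\{\sigma^2(\phi,\pi):0<\pi\le1,\ E\pi\le\rho\}$.

\begin{theorem}\label{thm:neyman}
For every model and estimand,
\[
B^*(\rho)/B_{Ney}(\rho)\ge4\rho/(1+\sqrt\rho)^2.
\]
For each $\rho\in(0,1)$, equality holds in some model.
\end{theorem}

The guarantee is 69\% when half of the cohort is measured and 23\% when a tenth is measured.

\section{Applications to regression models}\label{sec:examples}

In both models below, $D$ may also contain auxiliary variables whose conditional law is unrestricted, and $V$ may be any subvector of $D$.

\subsection{Marginal estimands with a parametric outcome regression}\label{sec:glm}

Let $X$ be a binary exposure, $L$ a bounded vector of confounders and $Y$ a bounded outcome. Write $\tilde X=(1,X,L^\top)^\top$. The model states that $E(Y\mid X,L)=Q_\beta(X,L)$ is a regression on $\tilde X$ with identity or logit link. Assume that $E\tilde X\tilde X^\top$ is nonsingular and that $\var(Y\mid X,L)$ is bounded away from zero. The estimand is a treatment-specific mean $\mu_x=EQ_\beta(x,L)$, the ATE $\mu_1-\mu_0$, or the relative risk $\mu_1/\mu_0$ with $\mu_0\ne0$.

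Let $\hat\beta$ solve $\Pm\tilde X(Y-Q_\beta)=0$, and let $S_0$ be the plug-in estimator based on $\Pm Q_{\hat\beta}(x,L)$. For $k\ge1$, let $S_k=\Pm\{I_k(Y-Q_{\hat\beta})\}$, where $I_1,I_2,\dots$ are the indicators of the lower orthants in $(X,L)$ with rational corners.

\subsection{Cox regression}\label{sec:cox}

Let $T\le\tau$ be a follow-up time with $P(T=\tau)>0$, $\Delta$ an event indicator and $L$ a bounded covariate vector. The event time has cumulative hazard $\Lambda(t)\exp(\beta^\top L)$, with $\Lambda$ continuous, and is independent of the censoring time given $L$. The law of $L$ and the conditional censoring law are unrestricted. In particular, censoring may depend on covariates that are measured only at phase 2. Assume that the partial likelihood information is nonsingular.

The estimand is a component of $\beta$, and $S_0$ is its partial likelihood estimator. For $k\ge1$, let $S_k=\Pm\{I(L\le l_k)\hat M(t_k)\}$ be the cumulative residuals of Lin et al.\ (1993). Here $\hat M$ is the martingale residual process and $(t_k,l_k)$ runs over the rational points with $0\le t_k\le\tau$.

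\begin{corollary}\label{cor:examples}
In the models of Sections~\ref{sec:glm} and~\ref{sec:cox}, (B1)--(B3) hold with $a_m=m^{-1/4}$ and plug-in estimates of the influence functions. Algorithm~\ref{alg:egr} is therefore efficient under every known design satisfying (A1), and attains $B^*(\rho)$ when it chooses the design.
\end{corollary}

The designs covered include case-control and case-cohort designs with Bernoulli sampling. To our knowledge, the bound of Nan et al.\ (2004) had not been attained at this level of generality.

\section{Conclusions}\label{sec:conclusions}

The efficiency gap between raking and likelihood-based analysis of two-phase studies comes entirely from the choice of ideal-data influence function. When that choice is learned from complete-data model checks, raking attains the efficiency bound. When the design is learned with it, no other design and regular estimator do better. Theorems~\ref{thm:gap} and~\ref{thm:neyman} bound the possible gain from the sampling probabilities alone, before any phase 2 data are collected.

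The results have limits. The design must be known and the sampling fraction fixed. Convergence holds at each $P$ and along local paths, but we do not claim uniformity over $\mathcal M$; Robins and Ritov (1997) discuss the obstacles to uniform statements without smoothness. The gain in precision comes from the model restrictions, so it carries the risk of bias under slight misspecification described by Lumley (2017). In particular, our estimator of $\mu_x$ is not robust to a misspecified outcome regression. Finally, the conditions on $K$ were chosen to simplify the proofs, and we have not studied finite-sample performance.

\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Standard and iterated generalized raking}

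\subsection{Proof of Lemma~\ref{lem:rrz}}

For $h\in\T$ we have $\ip{h}{Jh}=\ip{h}{Hh}$. The supremum in \eqref{eq:bound} is therefore attained at $h^*=H^{-1}\phi$ and equals $\ip{\phi}{H^{-1}\phi}$. Since $\Pi\psi^*=Hh^*=\phi$, the function $\psi^*$ is a gradient, and $\sigma^2(\psi^*,\pi)=\ip{\psi^*}{h^*}=B(\pi)$. For any gradient $\psi$, the difference $\psi-\psi^*$ lies in $\T^\perp$, so $\ip{\psi-\psi^*}{J^{-1}\psi^*}=0$. This gives the decomposition. Finally, $\psi^*_{obs}=\bar h^*+R(h^*-\bar h^*)$ lies in the observed-data tangent space. Its covariance with the observed-data score of $h\in\T$ is $\ip{Jh^*}{h}=\ip{\phi}{h}$, so it is the EIF. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $\nu$ be the spectral measure of $H$ at $\phi$, so that $B(\pi)=\int x^{-1}d\nu(x)$. Set $\omega(x)=(x-\epsilon)(1-x)/\epsilon$.

\begin{lemma}\label{lem:poly}
Let $q$ be a polynomial, $r(x)=1-xq(x)$, and $\psi=\phi+(I-\Pi)Jq(H)\phi$. Then
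\begin{equation}\label{eq:poly}
\sigma^2(\psi,\pi)\le\int\{1+\omega(x)r(x)^2\}\,x^{-1}d\nu(x),
\end{equation}
with equality if $\pi\equiv\epsilon$.
\end{lemma}

\begin{proof}
Let $h=q(H)\phi$ and $\xi=r(H)\phi$. Both lie in $\T$, and $\psi=Jh+\xi$. Hence
\[
\sigma^2(\psi,\pi)=\ip{h}{Hh}+2\ip{h}{\xi}+\ip{\xi}{J^{-1}\xi}.
\]
On $[\epsilon,1]$ we have $1/x\le(1+\epsilon-x)/\epsilon$, with equality at the endpoints. The last term is therefore at most $\ip{\xi}{(1+\epsilon-H)\xi}/\epsilon$. Equality holds if $\pi\equiv\epsilon$, since the spectrum of $J$ is then contained in $\{\epsilon,1\}$. The result follows from the identities $xq^2+2qr=(1-r^2)/x$ and $(1+\epsilon-x)/\epsilon=\{1+\omega(x)\}/x$.
\end{proof}

\begin{proof}[Proof of (a)]
Let $y(x)=(1+\epsilon-2x)/(1-\epsilon)$ and $\gamma=2\artanh\sqrt\epsilon$. Then $y$ maps $[\epsilon,1]$ onto $[-1,1]$, $y(0)=\cosh\gamma$, and $\omega=(1-y^2)/\sinh^2\gamma$. Let $U_k$ be the Chebyshev polynomial of the second kind, and set $r_k(x)=U_k\{y(x)\}/U_k\{y(0)\}$. Writing $y=\cos\vartheta$ gives
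\begin{equation}\label{eq:cheb}
\sqrt{\omega(x)}\,r_k(x)=\frac{\sin\{(k+1)\vartheta\}}{\sinh\{(k+1)\gamma\}}.
\end{equation}
Define the $b_j$ by $\sum_{j<k}b_jx^j=\{1-r_k(x)\}/x$. Because $h_j=H^j\phi$, Lemma~\ref{lem:poly} applies and gives
\[
\sigma^2(\psi,\pi)/B(\pi)\le1+\sinh^{-2}\{(k+1)\gamma\}=1/\eff_k(\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: a finite-dimensional problem.} Let $x_0<\dots<x_k$ be the points of $(\epsilon,1)$ at which the numerator in \eqref{eq:cheb} alternates between $1$ and $-1$. Let $\ell_i$ be the value at zero of the $i$th Lagrange basis polynomial for these points. The $\ell_i$ are nonzero and alternate in sign. Every polynomial $r$ of degree at most $k$ satisfies $r(0)=\sum_i\ell_ir(x_i)$. Set $p_i=|\ell_i|/\sqrt{\omega(x_i)}$ and $\Omega=\sum_ip_i$. Taking $r=r_k$ shows that $\Omega=\sinh\{(k+1)\gamma\}$. If $r(0)=1$, the Cauchy--Schwarz inequality gives
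\begin{equation}\label{eq:cs}
1\le\Big\{\sum_ip_i\sqrt{\omega(x_i)}\,|r(x_i)|\Big\}^2\le\Omega\sum_ip_i\,\omega(x_i)r(x_i)^2.
\end{equation}

Let $\mathcal E$ be an orthogonal sum of $k+1$ planes, with a self-adjoint operator $J$ that has eigenvalues $1$ and $\epsilon$ on each plane. In the $i$th plane choose a unit vector $t_i$ with $\ip{t_i}{Jt_i}=x_i$. Let $\Pi_0$ be the projection onto $\T_0=\spn(t_0,\dots,t_k)$, let $H=\Pi_0J$ on $\T_0$, and let $\phi_0=\sum_i\sqrt{p_ix_i}\,t_i$. Then $Ht_i=x_it_i$ and $\ip{\phi_0}{H^{-1}\phi_0}=\Omega$. Define
\[
\mathcal E_j=\spn\{H^i\phi_0,\ JH^i\phi_0:0\le i\le j\},\qquad\mathcal E_{-1}=\{0\}.
\]
Each $\mathcal E_j$ is $J$-invariant because $J$ satisfies a quadratic equation, and $\Pi_0\mathcal E_{j-1}\subset\mathcal E_j$. Every $\psi\in\phi_0+(I-\Pi_0)\mathcal E_{k-1}$ has the form in Lemma~\ref{lem:poly} with $\deg r\le k$. The equality case of that lemma and \eqref{eq:cs} give
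\begin{equation}\label{eq:hard}
\ip{\psi}{J^{-1}\psi}\ge\Omega+\Omega^{-1}=\Omega/\eff_k(\epsilon).
\end{equation}

\emph{Step 2: embedding against a given rule.} Both eigenspaces of $J$ in $L^2_0(P)$ are infinite-dimensional. We build in stages a linear isometry $\iota:\mathcal E\to L^2_0(P)$ with $\iota J=J\iota$. First define $\iota$ on $\mathcal E_0$, using bounded functions, and set $\phi=\iota\phi_0$.

When the rule chooses $f_j$, extend $\iota$ from $\mathcal E_{j-1}$ to $\mathcal E_j$. To do so, take an orthonormal eigenbasis of $\mathcal E_j\ominus\mathcal E_{j-1}$. Map its members to orthonormal eigenfunctions with the same eigenvalues that are orthogonal to $f_1,\dots,f_j$ and to all earlier images. After the last query, extend $\iota$ to $\mathcal E$ in the same way.

Let $\T=\iota\T_0\oplus(\iota\mathcal E)^\perp$. This is the tangent space of the paths $dP_t\propto\{1+\tanh(th)\}dP$, $h\in\T$. The mean of $\phi$ has EIF $\phi$ and bound $B(\pi)=\Omega$. By construction $\iota^*f_j\in\mathcal E_{j-1}$. Hence
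\[
z_j:=f_j-\Pi f_j=\iota(I-\Pi_0)\iota^*f_j
\]
is already determined at stage $j$, so the answers can be supplied consistently. Moreover, $z_j\in\iota(I-\Pi_0)\mathcal E_{k-1}$.

The larger space $\T'=\spn(z_1,\dots,z_k)^\perp$ produces the same answers, because $f_j-z_j\in\T\subset\T'$. The output of the rule must therefore be a gradient for $\T'$ too, and so lies in $\phi+\spn(z_1,\dots,z_k)$. The claim now follows from \eqref{eq:hard}.
\end{proof}

\section{Fully efficient generalized raking}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:design}(b)}

We treat the two cases together. Write $B$ for $B(\pi)$ if the design is given and for $B^*(\rho)$ if it is chosen. In either case $B\ge\|\phi\|^2>0$, and $1/\hat\pi\le K$ for large $n$.

If the design is given, each pilot subject is retained with probability $\epsilon$ regardless of $D$. In both cases, then, the two halves are independent samples from $P$ given $m$, and $mK/n$ converges in probability to a positive constant. Let $a=a_{\lfloor\sqrt n\rfloor}$. With probability tending to one, $a_m\le a$ and $K\le1/a_m$.

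Let $\psi_c=\sum_{k=0}^Kc_ku_k$, which is a gradient by (B1). Let $E_K$ denote conditional expectation given the stratum, and define
\[
\Gamma f=E_Kf+\frac{R}{\hat\pi}(f-E_Kf),\qquad
\sigma_K^2(f,\pi)=E\Big\{(E_Kf)^2+\frac{(f-E_Kf)^2}{\pi}\Big\}.
\]
Given the pilot, $E(\Gamma f\mid D)=f$ and $E(\Gamma f)^2=\sigma_K^2(f,\hat\pi)\le K\|f\|^2$. We write $\tilde O(\cdot)$ for $O_P(\cdot)$ up to a power of $\log n$. Since $K\le\log n$, bounds of this form obtained from Markov's inequality hold simultaneously over any fixed power of $K$ many quantities.

\begin{lemma}\label{lem:pilot}
Uniformly in $c\in[-K,K]^K$, both $\|\hat u_c-\psi_c\|_4$ and $\{\Pm(\hat u_c-\psi_c)^2\}^{1/2}$ are $O_P(K^2a)$, and $Pf_c-\theta(P)=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
The first bound follows from (B3) and the triangle inequality. The second follows by also conditioning on the first half and applying Markov's inequality to $\sum_k\{\Pm(\hat u_k-u_k)^2\}^{1/2}$. Since $Pu_k=0$,
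\[
Pf_c-\theta(P)=\sum_{k=0}^Kc_k\big\{(S_k-\theta_k-\Pm u_k)-(\Pm-P)(\hat u_k-u_k)\big\}.
\]
Given the first half, the last term has mean absolute value at most $\|\hat u_k-u_k\|/\sqrt m$. By (B3), the sum is uniformly $O_P(K^2a/\sqrt m)=O_P(K^{5/2}a/\sqrt n)=o_P(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:select}
We have $\sigma_K^2(\psi_{\hat c},\hat\pi)\to_PB$ and $\hat\sigma_n^2\to_PB$. If the design is chosen, the probability that step 4 exhausts the budget tends to zero.
\end{lemma}

\begin{proof}
We first show that $\hat\sigma(c,\pi)-\sigma_K(\psi_c,\pi)\to_P0$ uniformly over the candidates in step 3. As a function of $\hat u_c$, the quantity $\hat\sigma$ is a seminorm bounded by $\sqrt K$ times the $L^2(\Pm)$ norm. By Lemma~\ref{lem:pilot}, replacing $\hat u_c$ with $\psi_c$ changes it by $O_P(K^{5/2}a)=o_P(1)$.

Next let $p_g$ be the probability of stratum $g$, let $v_g$ be the variance of $u_k$ within it, and let $\tilde u_k$ be the sample stratum mean of $u_k$. The stratum is occupied with probability at most $\min(1,mp_g)\le\sqrt{mp_g}$. Hence
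\[
E\,\Pm(\tilde u_k-E_Ku_k)^2\le m^{-1/2}\sum_g\sqrt{p_g}\,v_g\le\sqrt{K/m}\,\|u_k\|_4^2.
\]
Replacing sample stratum means with population ones thus changes $\hat\sigma$ by $\tilde O(n^{-1/4})$. After both replacements, the squared criterion is
\[
\sum_{j,k}c_jc_k\,\Pm\big\{E_Ku_j\,E_Ku_k+(u_j-E_Ku_j)(u_k-E_Ku_k)/\pi\big\}.
\]
If $\pi$ is being chosen, split the last term by stratum. We obtain a combination of $O(K^3)$ sample means with coefficients of size at most $K^3$. By (B2), it differs from $\sigma_K^2(\psi_c,\pi)$ by $\tilde O(n^{-1/2})$, uniformly. This proves the uniform convergence.

If the design is chosen, then $|\Pm\hat\pi-P\hat\pi|\le\sum_g|\Pm I(V\in g)-p_g|=\tilde O(n^{-1/2})$. So $P\hat\pi\le\rho-2/K+o_P(1/K)$. By Chebyshev's inequality, the total number of subjects measured is at most $n\{\rho-1/K+o_P(1/K)\}$. This proves the claim about the budget.

For a lower bound on the selected variance, note that
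\begin{equation}\label{eq:strata}
\sigma_K^2(\psi,\pi)=\sigma^2(\psi,\pi)+E\{(1/\pi-1)(\bar\psi-E_K\psi)^2\}.
\end{equation}
By Lemma~\ref{lem:rrz}, $\sigma_K^2(\psi_{\hat c},\hat\pi)\ge B(\hat\pi)\ge B$ with probability tending to one.

For an upper bound, fix $\delta>0$. If the design is given, (B1) and Lemma~\ref{lem:rrz} provide a finitely supported $c$ with $\sigma^2(\psi_c,\pi)\le B+\delta$. This $c$ is eventually a candidate, and $\sigma_K^2(\psi_c,\pi)\to\sigma^2(\psi_c,\pi)$ by martingale convergence.

If the design is chosen, take any $\pi$ with $E\pi\le\rho$ and set $\pi'=(1-\lambda)\pi+\lambda\rho/2$ for $\lambda\in(0,1)$. Then $J_{\pi'}\ge(1-\lambda)J_\pi$, so $B(\pi')\le B(\pi)/(1-\lambda)$. We can therefore find a design $\pi'$, bounded away from zero and with $E\pi'<\rho$, and a finitely supported $c$ such that $\sigma^2(\psi_c,\pi')\le B+\delta$. The pair $(c,E_K\pi')$ is a candidate with probability tending to one. By martingale and dominated convergence, $\sigma_K^2(\psi_c,E_K\pi')\to\sigma^2(\psi_c,\pi')$.

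Since $\delta$ is arbitrary, the uniform convergence of the criterion completes the proof.
\end{proof}

\begin{lemma}\label{lem:rake}
We have $\theta_n=N^{-1}\sum_i\Gamma f_{\hat c}(O_i)+o_P(n^{-1/2})$, where the sum is over the subjects outside the pilot.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:select} we may ignore the stopping rule. Condition on the pilot and write $f=f_{\hat c}$. By (B2) and Lemma~\ref{lem:pilot}, we may assume that $\|f\|_4\le K^3$. If $\hat N_g>0$, the contributions of stratum $g$ to the two averages differ by
\[
\Big(\frac{N_g}{\hat N_g}-1\Big)\cdot\frac1N\sum_{i\in g}\frac{R_i}{\hat\pi(V_i)}(f-E_Kf)(D_i).
\]
Suppose that $p_g\ge n^{-7/8}$. Both $N_g/(Np_g)$ and $\hat N_g/(Np_g)$ have mean one and variance at most $K/(Np_g)$. Hence $\hat N_g>0$ with probability tending to one, and the first factor is $\tilde O(n^{-1/16})$. The second factor has mean zero and is $\tilde O(n^{-1/2})$.

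The remaining strata contain $\tilde O(n^{1/8})$ subjects in total. The fourth-moment bound gives $\max_i\{|f(D_i)|+|E_Kf(V_i)|\}=\tilde O(n^{1/4})$. These strata therefore contribute $\tilde O(n^{-5/8})$ to each average. All of the errors are $o_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemma~\ref{lem:pilot}, the function $f_{\hat c}-Pf_{\hat c}-\psi_{\hat c}$ has mean zero and norm $O_P(K^2a)$. Given the pilot, the average of its image under $\Gamma$ is thus $O_P(K^{5/2}a/\sqrt n)$. Since $\Gamma$ preserves constants, Lemmas~\ref{lem:pilot} and~\ref{lem:rake} give, in both cases,
\begin{equation}\label{eq:linear}
\theta_n-\theta(P)=\frac1N\sum_i\Gamma\psi_{\hat c}(O_i)+o_P(n^{-1/2}).
\end{equation}
For a given design, $\Gamma\psi=\psi_{obs}+(R/\pi-1)(\bar\psi-E_K\psi)$. The last term is orthogonal to $(\psi-\psi^*)_{obs}$. By \eqref{eq:strata} and Lemmas~\ref{lem:rrz} and~\ref{lem:select},
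\[
E\{(\Gamma\psi_{\hat c}-\psi^*_{obs})^2\mid\text{pilot}\}=\sigma_K^2(\psi_{\hat c},\pi)-B(\pi)\to_P0.
\]
Both functions have mean zero, so we may replace $\Gamma\psi_{\hat c}$ with $\psi^*_{obs}$ in \eqref{eq:linear}. Including the $o(n)$ pilot subjects changes the average by $o_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}(b)]
Fix a path with score $h$. The estimator is a function of $D_1,\dots,D_n$ and independent randomization. The log likelihood ratio of these data under $P_{s/\sqrt n}$, relative to $P$, is
\[
sn^{-1/2}\sum_{i=1}^nh(D_i)-s^2\|h\|^2/2+o_P(1).
\]
The pilot contributes $o_P(1)$ to the sum. Given the pilot, the remaining pairs $\{\Gamma\psi_{\hat c}(O_i),h(D_i)\}$ are independent and identically distributed with mean zero. Their covariance is $\ip{\psi_{\hat c}}{h}=\ip{\phi}{h}$. The first component has variance tending to $B^*(\rho)$ and fourth moment $\tilde O(1)$, and the second is a fixed square-integrable function. The Lindeberg condition therefore holds.

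By \eqref{eq:linear} and Le Cam's third lemma, $\sqrt n\{\theta_n-\theta(P)\}$ converges under $P_{s/\sqrt n}$ to $N\{s\ip{\phi}{h},B^*(\rho)\}$. Subtracting $\sqrt n\{\theta(P_{s/\sqrt n})-\theta(P)\}\to s\ip{\phi}{h}$ proves regularity. Consistency of $\hat\sigma_n^2$ is part of Lemma~\ref{lem:select}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

By Lemma~\ref{lem:rrz}, the estimator of $Pf_k$ has influence function $\psi_{k,obs}$, where $\psi_k=JH^{-1}\Pi(f_k-Pf_k)$. Given $m$ complete records, simulate the phase 2 indicators from $\pi$. Let $\mu_{k,m}$ be the lower median of the estimator over this simulation, with the records held fixed.

Given the records, the terms $\psi_{k,obs}-\psi_k=(R/\pi-1)(\psi_k-\bar\psi_k)$ are independent and centered, and almost surely satisfy the Lindeberg condition. The conditional law of $\sqrt m(\text{estimator}-Pf_k-\Pm\psi_k)$ thus converges weakly, in probability, to a centered and possibly degenerate normal law. Its only median is zero, so $\mu_{k,m}=Pf_k+\Pm\psi_k+o_P(m^{-1/2})$.

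The statistic $S_{k,m}=\Pm f_k-\mu_{k,m}$ has influence function $u_k=(I-JH^{-1}\Pi)(f_k-Pf_k)$. The operator $I-JH^{-1}\Pi$ is bounded, has range in $\T^\perp$, and is the identity on $\T^\perp$. The $u_k$ therefore span a dense subspace of $\T^\perp$. \qed

\section{Optimal two-phase designs}

\subsection{Proof of Theorem~\ref{thm:design}(a)}

Let $\mathcal D_\rho=\{\pi:0\le\pi\le1,\ E\pi\le\rho\}$ and $\mathcal I(h)=\sup_{\pi\in\mathcal D_\rho}\ip{h}{J_\pi h}$.

\begin{lemma}\label{lem:dual}
$B^*(\rho)$ is the supremum of $\ip{\phi}{h}^2/\mathcal I(h)$ over nonzero scores $h$.
\end{lemma}

\begin{proof}
Consider $F(\pi,h)=2\ip{\phi}{h}-E\bar h^2-E\{\pi\var(h\mid V)\}$. It is concave in $h\in\T$. It is affine and weak-$*$ continuous in $\pi$, and $\mathcal D_\rho$ is convex and weak-$*$ compact in $L^\infty$. Under these conditions the minimax theorem of Fan (1953) gives $\inf_\pi\sup_hF=\sup_h\inf_\pi F$. That is, $B^*(\rho)=\sup_{h\in\T}\{2\ip{\phi}{h}-\mathcal I(h)\}$. Now optimize over the scale of $h$. Because $\sqrt{\mathcal I}$ is a norm equivalent to $\|\cdot\|$, the supremum may be restricted to the dense set of scores.
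\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}(a)]
Fix $b$ and a path with score $h\ne0$. Choose $h_n\in L^2_0(P)$ with $|h_n|\le n^{1/4}$ and $\|h_n-h\|\to0$. For $|s|\le b$, put $t=s/\sqrt n$ and $dP_{n,s}=(1+th_n)dP$. By differentiability in quadratic mean, the Hellinger distance between $P_{n,s}$ and $P_{s/\sqrt n}$ is $o(n^{-1/2})$, uniformly in $|s|\le b$. The total variation distance between their $n$-fold products thus tends to zero. The same follows for the observed data under any adaptive design.

We next bound the Fisher information about $s$ under $P_{n,s}$. The selection rules do not depend on $s$, so the likelihood relative to $s=0$ is
\[
\prod_{i=1}^n\{1+t\bar h_n(V_i)\}\prod_{i:R_i=1}\frac{1+th_n(D_i)}{1+t\bar h_n(V_i)}.
\]
Given everything seen so far, a newly measured record follows its conditional law given $V_i$. The scores of the factors, taken in order of observation, are therefore martingale differences, and their second moments add. Phase 1 contributes $E\{\bar h_n^2/(1+t\bar h_n)\}$. A measured subject contributes
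\[
\frac1nE\Big\{\frac{(h_n-\bar h_n)^2}{(1+t\bar h_n)^3(1+th_n)}\,\Big|\,V_i\Big\}=\frac{1+o(1)}{n}\var(h_n\mid V_i),
\]
where the moments are under $P$ and the $o(1)$ is uniform.

Let $\pi_{n,s}(v)=n^{-1}\sum_i\Pr_{n,s}(R_i=1\mid V_i=v)$. The budget gives $P_{n,s}\pi_{n,s}\le\rho$, so $P\pi_{n,s}\le\rho\{1+o(1)\}$. The total information is thus at most $\{1+o(1)\}\mathcal I(h_n)=\mathcal I(h)+o(1)$, uniformly in $|s|\le b$.

Take a squared-cosine prior on $[-b,b]$, whose Fisher information is less than $10/b^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes quadratic risk for $s$ is at least the reciprocal of the sum of the prior information and the average information in the data. Let $\zeta_n$ be $\sqrt n\{\tilde\theta_n-\theta(P)\}$ truncated to $[-C,C]$, where $C=b|\ip{\phi}{h}|+1$. Its Bayes risk for $s\ip{\phi}{h}$ under $P_{n,s}$ is at least
\[
\frac{\ip{\phi}{h}^2}{\mathcal I(h)+10/b^2}+o(1).
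\]
The loss is bounded, so the same holds under $P_{s/\sqrt n}$ with target $\sqrt n\{\theta(P_{s/\sqrt n})-\theta(P)\}$. For large $n$ this target lies in $[-C,C]$. The loss is then at most $\min[n\{\tilde\theta_n-\theta(P_{s/\sqrt n})\}^2,4C^2]$.

The Bayes risk is consequently at most the supremum over $|s|\le b$ in the theorem. For a regular estimator, dominated convergence shows that its upper limit is also at most the second moment of the limit law. Let $b\to\infty$ and apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neyman}}

Rescale so that $\|\phi\|=1$, and fix $\pi'\in\mathcal D_\rho$. Taking $h$ proportional to $\phi$ in \eqref{eq:bound} gives $B(\pi')\ge1/\ip{\phi}{J_{\pi'}\phi}$. Define
\[
\pi=\frac{\rho}{1+\sqrt\rho-\pi'}.
\]
Then $0<\pi\le\sqrt\rho$. Because $\pi$ is convex and increasing in $\pi'\in[0,1]$,
\[
E\pi\le(1-\rho)\frac{\rho}{1+\sqrt\rho}+\rho\sqrt\rho=\rho.
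\]
Moreover,
\[
\rho\,\sigma^2(\phi,\pi)+\ip{\phi}{J_{\pi'}\phi}=(1+\rho)E\bar\phi^2+(1+\sqrt\rho)E\var(\phi\mid V)\le1+\sqrt\rho.
\]
The product of the two terms on the left is thus at most $(1+\sqrt\rho)^2/4$. Hence $B_{Ney}(\rho)\le B(\pi')(1+\sqrt\rho)^2/(4\rho)$, and taking the infimum over $\pi'$ proves the inequality.

For equality, let $V\in\{1,2\}$ with $P(V=1)=\rho$, and let $Y\mid V\sim N(\theta,1/i_V)$. The precisions are known: $i_1=\alpha/\rho$ and $i_2=(1-\alpha)/(1-\rho)$, where $\alpha=(1+\sqrt\rho)/2$. Then $\phi=i_V(Y-\theta)$. Measuring only the first stratum gives $B^*(\rho)\le1/\alpha$. By the Cauchy--Schwarz inequality, $B_{Ney}(\rho)\ge(E\sqrt{i_V})^2/\rho=\alpha/\rho$. The ratio is at most $\rho/\alpha^2=4\rho/(1+\sqrt\rho)^2$. \qed

\section{Proof of Corollary~\ref{cor:examples}}

Auxiliary variables with an unrestricted conditional law do not change $\T^\perp$. In both models the $u_k$ are uniformly bounded, which gives (B2), and $u_0$ is the usual influence function of a regular estimator, hence a gradient.

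For (B3), we will bound the $k$th term in the maximum by $\Xi_m\xi_{k,m}$. Here $\Xi_m=O_P(1)$ does not depend on $k$, and $\xi_{k,m}\ge0$ satisfies $\sup_kE\xi_{k,m}=O(m^{-1/2})$. Summing over $k\le m^{1/4}$ then gives (B3) with $a_m=m^{-1/4}$.

\subsection{Parametric outcome regression}

Let $e=Y-Q_\beta$, let $Q'$ be the derivative of the inverse link at the true linear predictor, and let $\Sigma=E(Q'\tilde X\tilde X^\top)$. In this restricted moment model, $\T^\perp$ consists of the square-integrable functions $w(X,L)e$ with $E(wQ'\tilde X)=0$ (Tsiatis, 2006, Section 4.5).

Put $\gamma_w=\Sigma^{-1}E(wQ'\tilde X)$. The linear map $w\mapsto(w-\gamma_w^\top\tilde X)e$ is onto $\T^\perp$. It is continuous for the norm $\|we\|$ because the conditional variance is bounded below. Let $u_k$ be the image of $I_k$. The $I_k$ have dense span for this norm, so (B1) holds.

A second-order Taylor expansion gives $\hat\beta-\beta=\Sigma^{-1}\Pm\tilde Xe+O_P(1/m)$ and
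\[
S_k-\Pm u_k=-\{(\Pm-P)(I_kQ'\tilde X)\}^\top(\hat\beta-\beta)+O_P(1/m),
\]
where the last term is uniform in $k$. Obtain $\hat u_k$ by substituting $\hat\beta$ and sample moments. Then $\sqrt m|S_k-\Pm u_k|$ and $\|\hat u_k-u_k\|_4$ both have the required form, with $\xi_{k,m}=m^{-1/2}+|(\Pm-P)(I_kQ'\tilde X)|$. The same expansion applies to $\Pm Q_{\hat\beta}(x,L)$ and to smooth functions of these two averages, which covers $k=0$.

\subsection{Cox regression}

Let $M(t)=\Delta I(T\le t)-e^{\beta^\top L}\Lambda(t\wedge T)$. The map $w\mapsto\int w(t,L)\,dM(t)$ is an isometry for the norm $[E\{\Delta w(T,L)^2\}]^{1/2}$. The space $\T^\perp$ is the image of the functions that are orthogonal, in this norm, to the components of $L$ and to all functions of $t$ (Tsiatis, 2006, Section 5.2).

Let $A_w(t)$ be the mean of $w(t,L)$ under the weight $I(T\ge t)e^{\beta^\top L}$, and let $C_w(t)$ be the corresponding covariance of $L$ and $w$. Put $\Sigma=E\{\Delta C_L(T)\}$ and $\gamma_w=\Sigma^{-1}E\{\Delta C_w(T)\}$. The projection of $w$ onto the orthogonal functions just described is
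\[
w^\perp=w-A_w-\gamma_w^\top(L-A_L).
\]
The functions $w_k=I(t\le t_k,L\le l_k)$ have dense span, so the functions $u_k=\int w_k^\perp dM$ satisfy (B1).

Let $\hat A_w(t;\beta')$ be the sample version of $A_w(t)$ at coefficient $\beta'$, taken to be zero if the risk set is empty. Define $G_w(\beta')=\Pm[\Delta\{w(T,L)-\hat A_w(T;\beta')\}]$. Then $G_L(\hat\beta)=0$ and $S_k=G_{w_k}(\hat\beta)$.

Let $w$ be any $w_k$ or any component of $L$. The risk-set sums are indexed by bounded Vapnik--Chervonenkis classes, their ratios are bounded, and the population denominator is bounded below. Hence $E\sup_t|\hat A_w(t;\beta)-A_w(t)|^2=O(1/m)$ uniformly in $w$, and likewise for the sample version of $C_w$. At the true $\beta$,
\[
G_w(\beta)-\Pm\!\int(w-A_w)\,dM=\int\{A_w-\hat A_w(\cdot\,;\beta)\}\,d(\Pm M).
\]
This is a martingale integral with a predictable integrand, so its second moment is $O(m^{-2})$, uniformly in $w$. The gradient of $G_w$ at $\beta$ differs from $-E\{\Delta C_w(T)\}$ by $O(m^{-1/2})$ in mean, and its second derivatives are uniformly bounded.

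By Andersen and Gill (1982), $\hat\beta-\beta$ and $\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda(t)|$ are $O_P(m^{-1/2})$, where $\hat\Lambda$ is the Breslow estimator. Expanding $G_L$ gives $\hat\beta-\beta=\Sigma^{-1}\Pm\int(L-A_L)\,dM+O_P(1/m)$. Expanding $G_{w_k}$ then shows that $\sqrt m|S_k-\Pm u_k|$ has the required form.

Finally, obtain $\hat u_k$ by substituting $\hat\beta$, $\hat\Lambda$ and sample moments. Each $A_w$ is a ratio of functions of uniformly bounded variation, with denominator bounded below. Hence $w_k^\perp(\cdot,L)$ has uniformly bounded variation. Integration by parts bounds the effect of replacing $\Lambda$ with $\hat\Lambda$ by a constant times $\sup_t|\hat\Lambda-\Lambda|$. The other substitutions are controlled by the bounds above. Thus $\|\hat u_k-u_k\|_4$ also has the required form, and the same argument covers $k=0$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
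\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika} 62, 121--128.
\item Breslow, N. E., Lumley, T., Ballantyne, C. M., Chambless, L. E. and Kulich, M. (2009). Improved Horvitz--Thompson estimation of model parameters from two-phase stratified samples. \emph{Stat. Biosci.} 1, 32--49.
\item Breslow, N. E., McNeney, B. and Wellner, J. A. (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. \emph{Ann. Statist.} 31, 1110--1139.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
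\item Chen, T. and Lumley, T. (2022). Optimal sampling for design-based estimators of regression models. \emph{Stat. Med.} 41, 1482--1497.
\item Chen, T., Slone, J., Amorim, G., Shaw, P. A., Shepherd, B. E. and Lumley, T. (2026). Generalized raking and stabilized weights for regression modeling in two-phase samples. arXiv:2605.15802.
\item Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.
\item Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
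\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.
\item Kluger, D. M. and Bates, S. (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.
\item Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.
\item Lumley, T. (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.
\item Lumley, T., Shaw, P. A. and Dai, J. Y. (2011). Connections between survey calibration estimators and semiparametric models for incomplete data. \emph{Int. Stat. Rev.} 79, 200--220.
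\item Nan, B. (2004). Efficient estimation for case-cohort studies. \emph{Canad. J. Statist.} 32, 403--419.
\item Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.
\item Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 153--175.
\item Newey, W. K. (1993). Efficient estimation of models with conditional moment restrictions. In \emph{Handbook of Statistics} 11, 419--454.
\item Qiu, S., Gruber, S., Shaw, P. A., Williamson, B. D. and van der Laan, M. J. (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
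\item Scott, A. J. and Wild, C. J. (1997). Fitting regression models to case-control data by maximum likelihood. \emph{Biometrika} 84, 57--71.
\item Tao, R., Zeng, D. and Lin, D.-Y. (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. \emph{J. Amer. Statist. Assoc.} 112, 1468--1476.
\item Tao, R., Zeng, D. and Lin, D.-Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115, 1946--1959.
\item Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Williamson, B. D., Zou, R., Lumley, T., Shepherd, B. E. and Shaw, P. A. (2026). Marginal generalized raking with parametric working models. arXiv:2607.29629.
\item Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. \emph{J. Amer. Statist. Assoc.} 109, 371--383.
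\item Zou, R., Witten, D. and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.
\end{list}

\end{document}
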